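# Entropy and Bandwidth Determine the Regret of Tracking Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linear robot with quadratic costs can learn to track a target driven by an unknown Lipschitz map. Regret is measured against the optimal non-causal controller, along one trajectory of length $T$. The robot enters the answer only through the decay rate $a$ of its preview gains. For every continuously differentiable scalar target with finitely many turning points, the optimal regret exponent is $\max\{0,1-2a/H_{\rm top}\}$, where $H_{\rm top}$ is the target's topological entropy. Regret is bounded if $H_{\rm top}<2a$. It must grow polynomially if $H_{\rm top}>2a$, even when the robot is told the dynamics up to an arbitrarily small deformation. For full-branch expanding targets in any dimension $d$, the optimal exponent is $\max\{0,1-2/d,1-2a/H_{\rm en}\}$, where $H_{\rm en}$ is the growth rate of $\int\|Dh^n\|^d$. One nearest-neighbor controller attains these exponents without tuning, and has sublinear regret against every Lipschitz target. We also obtain the minimax exponent for switching Lipschitz targets in every dimension.

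## 1 Introduction

A robot that follows a vehicle, a person, or a moving landmark has to act before the target moves. A sluggish robot must look far ahead, while a nonlinear target may be predictable over only a short horizon. When the target's dynamics are learned during the pursuit, both effects limit performance.

Existing regret guarantees typically assume (i) a target of small path length (Karapetyan et al., 2023), (ii) forecasts supplied from outside (Li et al., 2019; Pai et al., 2026), or (iii) multi-step target dynamics in a known parametric class (Tsiamis et al., 2024; Navsalkar et al., 2026). Navsalkar, Zhou and Tzoumas (2026) pose the general problem: the target follows an unknown Lipschitz map, and the regret is to be bounded. They prove $O(T^{3/4})$ regret when finitely many random features represent all the required multi-step maps exactly. Without that assumption, their bound is in general linear in $T$.

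*Contributions:* We remove the representation assumption and identify what governs the optimal regret.

1. **An upper bound for every Lipschitz target (Theorem 1).** A controller based on Lorenz's method of analogues attains the exponent
$$\theta(h)=\max\{0,\ 1-2/d,\ 1-2a/H_{\rm en}(h)\},$$
up to an arbitrarily small loss. It tolerates switches and model errors without knowing their number or size.
2. **An entropy obstruction (Theorem 2).** Near any target with an exponentially mixing measure of entropy $H$, no controller has exponent below $1-2a/H$. For every scalar target, $H$ can be taken to be the topological entropy.
3. **The exact exponent, target by target (Theorem 3).** The exponent $\theta(h)$ is optimal at every $C^1$ piecewise monotone scalar map, and at every full-branch expanding map in any dimension.
4. **The minimax exponent with switching (Corollary 1).** We determine it for all dimensions and all Lipschitz constants $L>1$.

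The scalar formula has a simple interpretation. In $T$ steps, the target displays at most $T$ of its roughly $e^{Hn}$ motion patterns of length $n$. Forecasts therefore fail beyond $n\approx(\log T)/H$, and a failure $n$ steps ahead costs about $e^{-2an}$. The difficulty is to prove this for all controllers, since the target is deterministic and measured exactly. We do so by hiding $T^{1-o(1)}$ independent bits in a small deformation of the given map, so that one orbit reveals them in turn.

*Comparison with Navsalkar et al. (2026):* Their benchmark is clairvoyant model predictive control (MPC) with a fixed horizon, for a nonlinear robot. Ours is the full non-causal optimum for a linear robot. Against this benchmark, the optimal regret ranges from bounded to nearly linear, so $T^{3/4}$ is too large for some targets and unattainable for others. Our forecaster also removes the representation assumption in their setting (Remark 1).

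*Structure of the Paper:* Section 2 reviews earlier work. Section 3 states the problem, Section 4 the controller, and Section 5 the guarantees. Section 6 gives examples and Section 7 concludes. Proofs are in the Appendix (Section 8).

## 2 Related Work

**Online learning for tracking.** Foster and Simchowitz (2020) reduce linear-quadratic regret to a prediction error. Tsiamis et al. (2024) use this reduction for linear autoregressive targets with bounded multi-step matrices, and obtain logarithmic regret for time-invariant dynamics. The lower bound of Li et al. (2019) concerns arbitrary reference sequences with a given preview window. Vinod et al. (2022) study one-step regret for unknown nonlinear plants. To our knowledge, no earlier work determines a tracking regret exponent from the entropy of the target.

**Entropy and the limits of feedback.** Data-rate theorems compare entropy with the capacity of a channel, for known dynamics (Nair et al., 2004; Savkin, 2006). Xie and Guo (2000) determine how much Lipschitz uncertainty feedback can stabilize. Our threshold has a similar form, but concerns learning from exact measurements.

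**Forecasting chaotic motion.** The method of analogues is due to Lorenz (1969). Farmer and Sidorowich (1987) gave scaling estimates for its higher-order versions. Viswanath et al. (2013), using the recurrence theorem of Ornstein and Weiss (1993), proposed $(\log T)/H$ as the limit of the forecast horizon, with $H$ the metric entropy. This is the closest precursor of the interpretation above. Popovich (2026) compares recurrence-based and observer-based prediction. Wang et al. (2023) relate the regularity of discounted objectives to Lyapunov exponents. Our lower bound borrows the idea of steering chaotic orbits, and encoding bits in them, by small perturbations (Shinbrot et al., 1990; Hayes et al., 1993). Here all perturbations must fit into one time-invariant map.

**Online regression and experts.** Cumulative error bounds for arbitrary input sequences appear in Kimber and Long (1995), Kulkarni and Posner (1995), and Doron-Arad et al. (2026). The term $1-2/d$ is the familiar Lipschitz rate from this literature. Our aggregation step is standard. It combines Fixed-Share (Herbster and Warmuth, 1998), experts indexed by start times (Hazan and Seshadhri, 2009), and interleaving for delayed feedback (Weinberger and Ordentlich, 2002).

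## 3 Tracking an Unknown Lipschitz Target

The robot and the target satisfy
$$x_{t+1}=Ax_t+Bu_t,\qquad |y_{t+1}-h_t(y_t)|\le\epsilon,\qquad y_t\in\mathcal Y=[0,1]^d .$$
The maps $h_t:\mathcal Y\to\mathcal Y$ are Lipschitz and unknown, and change at most $\kappa$ times. A target with memory fits this model by stacking its history into $y_t$. The robot chooses $u_t$ after measuring $x_t$ and $y_1,\dots,y_t$. Its cost is
$$J_T(u;y)=\sum_{t=1}^T\big(\|x_t-Gy_t\|_Q^2+\|u_t\|_R^2\big)+\|x_{T+1}\|_P^2,\qquad T\ge2 .$$

**Assumption 1 (Robot).** The matrices $A,B,G$, $Q\succeq0$ and $R\succ0$ are known. The pair $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation.

**Definition 1 (Dynamic Regret).** $\mathrm{Regret}_T=J_T(u;y)-\min_{u'}J_T(u';y)$, where the minimum is over all input sequences from the same initial state.

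Set
$$\Sigma=R+B^\top PB,\qquad K=\Sigma^{-1}B^\top PA,\qquad K_j=\Sigma^{-1}B^\top\big((A-BK)^\top\big)^{j-1}QG .$$
The optimal cost-to-go is $x^\top Px-2v_t^\top x$ plus a constant, with $v_{T+1}=0$ and $v_t=QGy_t+(A-BK)^\top v_{t+1}$. Completing the square at each step gives the known identity (Foster and Simchowitz, 2020)
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big\|u_t+Kx_t-\sum_{j=1}^{T-t}K_jy_{t+j}\Big\|_\Sigma^2. \tag{1}$$

**Definition 2 (Bandwidth).** The robot's bandwidth is $a=-\limsup_j j^{-1}\log\|K_j\|$.

Stability of $A-BK$ gives $a>0$. We assume $a<\infty$, which means that the gains do not eventually vanish. This holds whenever $A$ is invertible and some $K_j\ne0$.

For a set $\mathcal H$ of maps, define
$$\mathcal R_T(\mathcal H)=\inf_{\pi}\ \sup_{h\in\mathcal H,\ y_1\in\mathcal Y}\mathbb E\,[\mathrm{Regret}_T]\qquad(\kappa=0,\ \epsilon=0).$$
The causal policy $\pi$ may be randomized and may depend on $\mathcal H$ and $T$.

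**Problem 1.** Find the growth exponent of $\mathcal R_T$ on small neighborhoods of a given map $h$, and a controller that attains it without knowing $h$.

## 4 Overview of the Analogue Controller

The controller knows only the robot, $d$ and $T$. It has three modules.

- **Analogue predictors.** There is one predictor for each start time $s\in\{1,\dots,T\}$. To forecast $y_{t+j}$, it finds a time $\tau\in[s,t-j]$ minimizing $|y_\tau-y_t|$ and outputs $\hat y^{\,s}_{t+j|t}=y_{\tau+j}$. If this range is empty, it outputs $y_t$.
- **Aggregation.** For each horizon $j$ and each residue of $t$ modulo $j$, there is a weight vector $w$ over start times. Its initial value $w^{\rm init}$ puts mass $1/2$ on $s=1$ and spreads the rest evenly. When $y_t$ arrives, the vector used at time $t-j$ is updated by
$$\bar w_s\propto w_s\exp\big(-|\hat y^{\,s}_{t|t-j}-y_t|^2/2d\big),\qquad w\leftarrow(1-1/T)\,\bar w+w^{\rm init}/T .$$
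The forecast is $\hat y_{t+j|t}=\sum_sw_s\hat y^{\,s}_{t+j|t}$.
- **MPC.** The robot applies the first input of the optimal plan for the forecasts, $u_t=-Kx_t+\sum_{j=1}^{T-t}K_j\hat y_{t+j|t}$.

The controller is deterministic and runs in time polynomial in $T$.

## 5 Performance Guarantees

We give the upper bound first, then the obstruction, and then the cases in which the exponent is exact. Throughout, $h^n$ is the $n$-th iterate of $h$.

**Definition 3 (Energy Rate).** For a Lipschitz map $h:\mathcal Y\to\mathcal Y$,
$$H_{\rm en}(h)=\limsup_{n\to\infty}\frac1n\log^+\!\int_{\mathcal Y}\|Dh^n(y)\|^d\,dy .$$

This is a generalized Lyapunov exponent of order $d$ (Fujisaka, 1983). If $h$ is $L$-Lipschitz with $L\ge1$, then $H_{\rm en}\le d\log L$. For $d=1$, the integral is the total variation of $h^n$. Hence $H_{\rm en}=H_{\rm top}$ for piecewise monotone maps (Misiurewicz and Szlenk, 1980).

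**Theorem 1 (No Regret for Every Lipschitz Target).** *Let $L\ge1$ and $E,H\ge0$. Suppose each $h_t$ is $L$-Lipschitz and satisfies $\int\|Dh_t^n\|^d\le Ee^{Hn}$ for all $n$. Fix $p\ge2$ with $p>\max\{d,H/a\}$, and $\alpha\in(0,1]$ with $\alpha\log L<a$. Then the analogue controller satisfies*
$$\mathrm{Regret}_T\le C\Big[(\kappa+1)^{2/p}\,T^{1-2/p}+\kappa\log T+T\epsilon^{2\alpha}\Big],$$
*where $C$ depends only on the robot and on $d,L,E,H,p,\alpha$.*

For a fixed target with $\epsilon=0$, the regret is therefore at most $T^{\theta(h)+o(1)}$, and $\theta(h)<1$. We read $2a/0$ as $\infty$.

**Remark 1 (Nonlinear Robots).** Under their Assumptions 1–3, Navsalkar et al. (2026) bound the regret against fixed-horizon MPC by a constant times the sum of the forecast errors over that horizon. Combine this with (3) below and Cauchy–Schwarz. For $\epsilon=0$, our forecasts then give regret $O\big((\kappa+1)^{1/p}T^{1-1/p}+\sqrt{\kappa T\log T}\big)$ for any $p\ge2$ with $p>d$. Their Assumption 4, on exact representation, is not needed.

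A controller that knows $h$ exactly has zero regret. A lower bound at $h$ must therefore allow some uncertainty, and we allow an arbitrarily small amount.

**Definition 4 (Small Deformations).** For $0<\eta<1$, $\mathcal N_\eta(h)$ is the set of maps $\psi_1\circ h\circ\psi_2$. Here each $\psi_i$ is a homeomorphism of $\mathcal Y$ that fixes the boundary pointwise and has $\mathrm{Lip}(\psi_i-\mathrm{id})\le\eta$.

These deformations multiply the Lipschitz constant by at most $(1+\eta)^2$. In dimension one, they create no new turning points.

**Definition 5 (Exponential Mixing).** An $h$-invariant probability measure $\nu$ is *exponentially mixing up to a period* if $\nu=\frac1m\sum_{i<m}h^i_*\mu$ for some $m$ and some $h^m$-invariant $\mu$ with the following property. For $z\sim\mu$, the law of $(z,h^{ml}z)$ is within Wasserstein-1 distance $Ce^{-cl}$ of $\mu\otimes\mu$, for constants $C,c>0$ and all $l$.

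Examples include the measures of maximal entropy on hyperbolic basic sets (Bowen, 1975).

**Theorem 2 (Entropy Obstruction).** *Let $h$ be $L$-Lipschitz. Let $\nu$ be exponentially mixing up to a period, with support in the interior of $\mathcal Y$ and entropy $H>0$. Then, for every $\eta$,*
$$\mathcal R_T(\mathcal N_\eta(h))\ \ge\ T^{\,1-2\min\{a,\ \log L\}/H-o(1)} .$$
*If $d=1$, this holds with $H=H_{\rm top}(h)$ for every Lipschitz $h$ of positive topological entropy.*

**Definition 6 (Full-Branch Expanding Map).** A Lipschitz map $h$ is *full-branch expanding* if there are $C^2$ embeddings $g_1,\dots,g_q:\mathcal Y\to\mathcal Y$ with $h\circ g_i=\mathrm{id}$ and $\sup\|Dg_i\|<1$, whose images cover $\mathcal Y$ and have disjoint interiors.

**Theorem 3 (Exact Regret Exponent).** *Suppose that either*

*(a) $d=1$, and $h$ is Lipschitz, has finitely many strictly monotone pieces, and is $C^1$ or has no periodic turning point; or*

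*(b) $d\ge1$, and $h$ is full-branch expanding.*

*Then for every $\delta>0$, all sufficiently small $\eta$, and all large $T$,*
$$T^{\theta(h)-\delta}\ \le\ 1+\mathcal R_T(\mathcal N_\eta(h))\ \le\ T^{\theta(h)+\delta},$$
*and the analogue controller attains the upper bound. In case (a),*
$$\theta(h)=\max\{0,\ 1-2a/H_{\rm top}(h)\},$$
*and if $H_{\rm top}(h)<2a$, the regret on $\mathcal N_\eta(h)$ is bounded uniformly in $T$.*

Thus, for these targets, knowing $h$ up to a small deformation gives the same exponent as knowing nothing about it.

**Corollary 1 (Minimax Regret under Switching).** *Let $L>1$ and*
$$\theta_L=\max\Big\{0,\ 1-\frac2d\min\Big\{1,\frac a{\log L}\Big\}\Big\}.$$
*Let $\mathcal R_{T,\kappa}$ be the minimax regret over $L$-Lipschitz targets with at most $\kappa$ switches and $\epsilon=0$. For every $\delta>0$,*
$$\mathcal R_{T,\kappa}\le C(\kappa+1)\Big(\frac T{\kappa+1}\Big)^{\theta_L+\delta}+C\kappa\log T .$$
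*If $\theta_L>0$ and $T/(\kappa+1)$ is large enough, then also $\mathcal R_{T,\kappa}\ge c(\kappa+1)\big(T/(\kappa+1)\big)^{\theta_L-\delta}$.*

## 6 Examples

**An integrator following the logistic map.** Take $A=B=Q=G=1$, so that $2\cosh a=2+1/R$. Let $h(y)=4y(1-y)$, whose entropy is $\log2$. The regret near $h$ is bounded if $R<4+3\sqrt2$, and grows polynomially if $R>4+3\sqrt2$. At $R=400$ the optimal exponent is about $0.856$, which exceeds $3/4$.

**Skew tent maps.** Let $f$ be the full tent map with its peak at $1/10$. Its Lipschitz constant is $10$, but its entropy is again $\log 2$. It has the same regret exponent as the logistic map.

**A planar target.** For $h=f\times f$, the identity $\int|Df^n|^2=(100/9)^n$ gives $H_{\rm en}=\log(100/9)$. This lies strictly between $H_{\rm top}=\log4$ and $d\log L=\log100$. By Theorem 3(b), neither of the latter two gives the exponent when $2a<H_{\rm en}$.

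## 7 Conclusion

For the targets of Theorem 3, the optimal regret exponent is fixed by the dimension and by the ratio of the robot's bandwidth to one growth rate of the target. That rate is the topological entropy on the line and the energy rate in higher dimension. A nearest-neighbor controller attains the exponent without estimating either.

*Future work:* First, the results identify exponents, and leave open whether regret is bounded at $H_{\rm top}=2a$. Second, for targets outside Theorem 3, the bounds of Theorems 1 and 2 may differ. Third, the lower bounds concern linear robots, worst-case initial states, and deformations that may depend on $T$ and are small only in the Lipschitz norm. Nonlinear robots, typical initial states, and prior bounds on higher derivatives need separate treatment.

## 8 Appendix

Constants $C,c>0$ may change from line to line and never depend on $n,T,\kappa$. "Whp" means with probability tending to one as $n\to\infty$. We use four classical results.

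- **(T1) Morrey's inequality** (Brezis, 2011, Ch. 9). If $p_0>d$ and $f$ is Lipschitz on a cube $X$ of side $r$, then $|f(y)-f(y')|^{p_0}\le Cr^{p_0-d}\int_X\|Df\|^{p_0}$ for $y,y'\in X$.
- **(T2) Entropy of partitions** (Walters, 1982). Let $\nu$ be ergodic. Its entropy relative to a finite partition tends to its full entropy as the mesh tends to zero. Let a partition have entropy rate $H_1$, and let $\mathcal P_n(z)$ be the set of points visiting the same cells as $z$ at times $0,\dots,n-1$. Then $-\frac1n\log\nu(\mathcal P_n(z))\to H_1$ almost surely (Shannon–McMillan–Breiman).
- **(T3) Horseshoes** (Misiurewicz, 1979; Ruette, 2017, Ch. 4). Let $h$ be a continuous interval map and $0<H<H_{\rm top}(h)$. For arbitrarily large $m$, there are at least $e^{mH}$ disjoint closed intervals such that the $h^m$-image of each contains them all.
- **(T4) Lap numbers** (Misiurewicz and Szlenk, 1980). For piecewise monotone $h$, let $\mathrm{lap}(h^n)$ be the number of monotone pieces of $h^n$. Both $\frac1n\log\mathrm{lap}(h^n)$ and $\frac1n\log^+\mathrm{Var}(h^n)$ tend to $H_{\rm top}(h)$.

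### 8.1 Proof of Theorem 1

**Lemma 1 (Delayed Nearest Neighbors).** *Let $p_0>d$, let $f$ be Lipschitz on $\mathcal Y$, and let $y_1,y_2,\ldots\in\mathcal Y$ be arbitrary. For $t>j$, let $y_{\tau(t)}$ be a nearest point to $y_t$ among $y_1,\dots,y_{t-j}$. Then*
$$\sum_{t>j}|f(y_t)-f(y_{\tau(t)})|^{p_0}\le C_{d,p_0}\,j\int_{\mathcal Y}\|Df\|^{p_0}.$$

*Proof.* Put $r_t=|y_t-y_{\tau(t)}|$ and discard the times with $r_t=0$. Choose a cube $X_t\subset\mathcal Y$ of side $\min\{1,r_t\}$ containing both points.

Consider the times in one residue class modulo $j$ with $r_t\in(r,2r]$. Their points $y_t$ are $r$-separated, so their cubes have overlap bounded in terms of $d$. By (T1), these times contribute at most $Cr^{p_0-d}\int\|Df\|^{p_0}$. Sum over dyadic $r\le\sqrt d$ and over the $j$ classes. ∎

Choose $p_0\in(d,p]$ such that $H'=H+(p_0-d)\log L<pa$. Then $\int\|Dh_t^j\|^{p_0}\le Ee^{H'j}$.

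Fix a horizon $j$. Let $s(t)$ be the start of the interval of constant dynamics containing $t$, and let $h$ be the map on that interval. Except at $2j$ times per interval, predictor $s(t)$ finds an analogue $\tau$, and the next $j$ transitions from both $t$ and $\tau$ follow $h$. Its error is then at most
$$|h^j(y_t)-h^j(y_\tau)|+2\min\{\sqrt d,\ jL^j\epsilon\}.$$
All errors are bounded. So Lemma 1 bounds the sum of the $p$-th powers of the first terms, together with the exceptional errors, by $C(\kappa+1)je^{H'j}$. Hölder's inequality gives
$$\sum_t|\hat y^{\,s(t)}_{t+j|t}-y_{t+j}|^2\le CT^{1-2/p}\big((\kappa+1)je^{H'j}\big)^{2/p}+CT(jL^j\epsilon)^{2\alpha}. \tag{2}$$

Next consider one of the $j$ weight vectors. The function $\hat y\mapsto e^{-|\hat y-y|^2/2d}$ is concave on $\mathcal Y$. Hence its value at the aggregated forecast is at least the normalizing constant of the weight update.

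The product of these constants is the expectation of $e^{-(\text{total squared error})/2d}$ over a Markov chain of predictors. The chain starts from $w^{\rm init}$ and is redrawn from $w^{\rm init}$ with probability $1/T$ per step. It follows $s(t)$ with probability at least $(2e)^{-1}(2T^2)^{-\kappa}$. Taking logarithms, summing over the $j$ vectors, and using (2), we obtain
$$\mathcal E_j:=\sum_t|\hat y_{t+j|t}-y_{t+j}|^2\le C\Big[T^{1-2/p}\big((\kappa+1)je^{H'j}\big)^{2/p}+T(jL^j\epsilon)^{2\alpha}+j(1+\kappa\log T)\Big]. \tag{3}$$

By (1) and Minkowski's inequality, $\sqrt{\mathrm{Regret}_T}\le C\sum_j\|K_j\|\sqrt{\mathcal E_j}$. The three resulting series converge because $H'/p<a$, $\alpha\log L<a$ and $a>0$. ∎

### 8.2 Proof of Theorem 2

Choose coordinate vectors $\mathbf e,\mathbf e'$ such that $k_j=\mathbf e^\top K_j\mathbf e'$ has $\limsup|k_j|^{1/j}=e^{-a}$. The shifts of $(k_j)$ span a finite-dimensional complex space, on which the shift has spectral radius $e^{-a}$. This space contains a geometric sequence whose ratio has modulus $e^{-a}$. Writing that sequence as a combination of shifts gives a $q_0$ with
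$$\max_{0\le l\le q_0}|k_{j+l}|\ge ce^{-aj}\qquad\text{for all }j\ge1. \tag{4}$$
Fix also an index $j_0$ with $k_{j_0}\ne0$.

All our lower bounds use one construction. Let $h$ be $L$-Lipschitz with $L\ge1$. Let $n\to\infty$ along a sequence, with parameters
$$N\ge n^3,\qquad \sigma\in[e^{-Cn},1],\qquad \beta\ge ce^{-an}$$
that depend on $n$. A *gate* is a triple $\gamma=(z^0,z^1,r)$ of two exit points and a radius. Let $D_\gamma$ be the closed ball of radius $r$ about $z^0$. The gate is *valid* if:

- **(V1)** $D_\gamma\subset\mathcal Y$ and $|z^0-z^1|\le r/n$.
- **(V2)** For some $1\le i\le n$ with $|k_i|\ge\beta$, the point $h^iz^0$ is at distance at least $\sigma$ from $\partial\mathcal Y$ and from every $h^jz^b$ with $1\le j\le2n$, $b\in\{0,1\}$ and $(j,b)\ne(i,0)$.

Every valid gate satisfies
$$r/n\ge|z^0-z^1|\ge\sigma L^{-n}. \tag{5}$$

**Lemma 2 (From Gates to Regret).** *Let $\gamma$ be a random gate and $\tilde\gamma=(\tilde z^0,\tilde z^1,\tilde r)$ an independent copy. Suppose:*

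- ***(H1)** $\gamma$ is valid whp.*
- ***(H2)** For every point $y$, $\Pr(\gamma\text{ is valid and }|y-z^0|\le2r)\le1/N$.*
- ***(H3)** For every large constant $C_1$, there are an integer $\ell$ with $C_1n\le\ell=O(n)$ and points $w^0,w^1$, drawn given $(\gamma,\tilde\gamma)$, such that whp, for $b=0,1$,*
$$|w^b-z^b|\le e^{-C_1n},\qquad|h^\ell w^b-\tilde z^0|\le e^{-C_1n},\qquad h^jw^b\notin D_\gamma\cup D_{\tilde\gamma}\quad(0<j<\ell).$$

*Then $\mathcal R_T(\mathcal N_\eta(h))\ge N\sigma^2\beta^2/n^5$ for every $\eta$, all large $n$, and all $T\ge N$.*

**Lemma 3 (Typical Orbits).** *Let $\nu$ be ergodic with entropy greater than $H_0>0$. There is a finite partition such that, for any fixed $\delta,C_0>0$, the following hold whp for $z\sim\nu$.*

*(i) $\nu(\mathcal P_n(z))\le e^{-H_0n}$, and every $z'\notin\mathcal P_n(z)$ has $|h^jz-h^jz'|\ge n^{-4}$ for some $j<n$.*

*(ii) $|h^iz-h^jz|>e^{-\delta n}$ for all $0\le i<j\le C_0n$.*

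The lemmas are proved in Sections 8.5 and 8.6.

Let $\nu,\mu,m$ be as in Definition 5. Then $\nu$ is ergodic. Since $H>0$, it has no atoms, and $L>1$. Since $\mu\le m\nu$, Lemma 3 also holds for $z\sim\mu$. Fix $0<H_2<H_0<H$ and $0<\delta<H_2/(3d)$, and put $N_0=e^{H_2n}$.

*Step 1 (the gates).* Let $X(z)$ be the largest half-open dyadic cube containing $z$ with $\mu(X(z))\le1/N_0$. These *stopping cubes* form a partition. Draw $z^0\sim\mu$, then draw $z^1$ from $\mu$ conditioned on $X=X(z^0)$. Set $r=n\operatorname{diam}X$. Note that $z^1\sim\mu$.

By Lemma 3(i), whp the ball of radius $n^{-4}L^{-n}$ about $z^0$ has $\mu$-mass at most $me^{-H_0n}<1/N_0$. So $X$ belongs to one of the first $O(n)$ generations.

Each generation has at most $2^dN_0$ stopping cubes, since their parents have mass above $1/N_0$. Hence $\mu(X)\ge1/(n^2N_0)$ whp. On these events, $z^1\in\mathcal P_n(z^0)$ has conditional probability at most $mn^2N_0e^{-H_0n}\to0$.

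Also, only $O(N_0/n)$ dyadic cubes have side above $(n/N_0)^{1/d}$, so whp $X$ is not one of them. Writing $s_j=|h^jz^0-h^jz^1|$, we conclude that whp
$$s_0\le r\le e^{-3\delta n},\qquad\max_{j<n}s_j\ge n^{-4}. \tag{6}$$

*Step 2 (H1).* Condition (V1) and the boundary condition in (V2) hold whp, because the support of $\nu$ is interior. We use two choices of parameters.

- Take $\sigma=e^{-2\delta n}$ and $\beta=ce^{-an}$. Let $i_0$ be the first time with $s_{i_0}\ge L^{q_0}\sigma$. By (6), $q_0<i_0<n$. By (4), some $i\in[i_0-q_0,i_0]$ has $|k_i|\ge\beta$. This $i$ satisfies $\sigma\le s_i\le L^{q_0+1}\sigma$.
- Take $\sigma=n^{-4}L^{-n}$, $\beta=|k_{j_0}|$ and $i=j_0$. By (6), $\sigma\le s_i\le L^{j_0}e^{-3\delta n}$.

In both cases, $\sigma\le s_i=o(e^{-\delta n})$. Lemma 3(ii), applied to $z^0$ and to $z^1$, puts every $h^jz^b$ with $j\ne i$ and $j\le 2n$ at distance at least $e^{-\delta n}-s_i\ge\sigma$ from $h^iz^0$. This proves (V2).

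*Step 3 (H2).* By (5), the cube of a valid gate lies in the first $O(n)$ generations. In each generation, $O(n^d)$ cubes are within $2n$ diameters of a given point. Each stopping cube has mass at most $1/N_0$. So (H2) holds with $N=N_0/n^{d+2}$.

*Step 4 (H3).* Let $\ell=O(n)$ be a multiple of $m$ with $\ell/n$ large. By Definition 5, we can couple $w\sim\mu$ with $(z,z')\sim\mu\otimes\mu$ so that
$$\mathbb E\big[|w-z|+|h^\ell w-z'|\big]=o(e^{-C_1n}).$$
Draw $w^b$ from the conditional law of $w$ given $(z,z')=(z^b,\tilde z^0)$. Markov's inequality gives the two distance bounds.

For large $C_1$, (5) then gives $w^b\in D_\gamma$ and $h^\ell w^b\in D_{\tilde\gamma}$. Since $w^b\sim\mu$, Lemma 3(ii) and (6) exclude further visits to either ball.

Given $T$, apply Lemma 2 with $n=\lfloor(\log T)/H_2\rfloor$. The two choices in Step 2 yield the exponents $1-(2a+4\delta)/H_2$ and $1-2(\log L)/H_2$. Letting $\delta\to0$ and $H_2\to H$ proves the first claim.

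*Step 5 (interval maps).* Take the intervals of (T3). Discard those containing one of the points $h^l(0),h^l(1)$ with $1\le l\le m$. At most $2m$ are lost. The remaining intervals $I_1,\dots,I_q$ therefore have $\frac1m\log q$ above any prescribed number less than $H_{\rm top}$.

For finite words $\omega$, choose inductively closed intervals $I_{\omega_1\dots\omega_l}\subset I_{\omega_1\dots\omega_{l-1}}$ that $h^m$ maps onto $I_{\omega_2\dots\omega_l}$. Intervals of distinct words of length $l$ are disjoint, so their mean length is at most $q^{-l}$. For a uniformly random infinite word $\omega$, they therefore shrink almost surely to a point $z(\omega)$.

The map $\omega\mapsto z(\omega)$ is injective and carries the shift to $h^m$. Let $\mu$ be its law. The corresponding $\nu$ has entropy $\frac1m\log q$. Its support avoids $0$ and $1$, by the choice of discarded intervals.

Resampling the letters after the $l$-th moves $z(\omega)$ by at most $q^{-l}$ in expectation, and makes it independent of $h^{ml}z(\omega)$. So Definition 5 holds, and the first claim applies. ∎

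### 8.3 Proof of Theorem 3

By Theorem 1, both upper bounds, and the claim of bounded regret, follow from this statement:

**(U)** For each $H>H_{\rm en}(h)$, there are $\eta$ and $E$ such that $\int\|D\tilde h^n\|^d\le Ee^{Hn}$ for all $\tilde h\in\mathcal N_\eta(h)$ and all $n$.

**Case (a).** The lower bound follows from Theorem 2 and (T4). We prove (U) by counting monotone pieces, in the spirit of Misiurewicz (1989).

Let $h$ have $q$ turning points, and fix $m$. Let $Z$ be the set of points that hit a turning point at some time $0\le i<m$. Interior points of $Z$ are turning points of $h^m$, so $|Z|\le\mathrm{lap}(h^m)+1$. Surround each $z\in Z$ by a small interval $I_z$, and then take $\eta$ small.

Each $\tilde h\in\mathcal N_\eta(h)$ has $q$ turning points, close to those of $h$. Its first $m$ iterates are uniformly close to those of $h$. So $\tilde h^m$ is monotone on each interval complementary to the $I_z$. On $I_z$ there are two possibilities.

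- The orbit of $z$ meets no periodic turning point before time $m$. It then meets turning points at most $q$ times. Each such time at most doubles the number of monotone pieces, and other times add none. So $\tilde h^m$ has at most $2^q$ monotone pieces on $I_z$.
- The orbit meets a turning point of some period $l$. Then $h$ is $C^1$, with zero derivative there. For small $\eta$, $\tilde h^l$ is a $\frac12$-contraction of a fixed small interval about that point. An iterate of order below $m$ maps $I_z$ into this interval. So all iterates of $\tilde h$ are uniformly Lipschitz on $I_z$.

It follows that
$$\mathrm{Var}(\tilde h^{n+m})\le(2^q+1)\big(\mathrm{lap}(h^m)+2\big)\,\mathrm{Var}(\tilde h^n)+C_m .$$
By (T4), the coefficient is below $e^{mH}$ for large $m$. Iterating gives (U).

**Case (b).** Let $\lambda=\max_i\sup\|Dg_i\|<1$. For a word $\omega$ of length $n$, put $g_\omega=g_{\omega_1}\circ\dots\circ g_{\omega_n}$, and call $g_\omega(\mathcal Y)$ its *cylinder*. Define
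$$\Lambda_\omega(z)=Dg_\omega(z)^{-1},\qquad\Gamma_\omega=\sup\|\Lambda_\omega\|\ge1,\qquad V_\omega=\sup|\det Dg_\omega|,\qquad S_n=\sum_{|\omega|=n}V_\omega\Gamma_\omega^d .$$

The functions $\log|\det Dg_i|$ are Lipschitz and the $g_i$ contract. Hence $|\det Dg_\omega|\ge cV_\omega$ everywhere, and $\sum_{|\omega|=n}V_\omega\le C$. In particular, the image of Lebesgue measure under any iterate of $h$ has density at most $C$.

If $|g_\omega(z)-z|\le r$, then $z$ is within $r/(1-\lambda)$ of the fixed point of $g_\omega$. This gives the first of the following bounds, and summing over cylinders gives the second:
$$\mathrm{vol}\{z:|g_\omega(z)-z|\le r\}\le Cr^d,\qquad\mathrm{vol}\{z:|h^jz-z|\le r\}\le Cr^d\quad(j\ge1). \tag{7}$$

*Step 1 (upper bound).* The sequence $S_n$ is submultiplicative, as in Falconer (1988). Let $H^*=\lim\frac1n\log S_n=\inf\frac1n\log S_n$. Each summand of $S_n$ is at least one, so $H^*\ge\log q>0$. A change of variables gives $\int\|Dh^n\|^d\le S_n$.

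A deformation of $h$ has bi-Lipschitz inverse branches $\psi_2^{-1}\circ g_i\circ\psi_1^{-1}$. Its sums $\tilde S_n$, defined with essential suprema, are again submultiplicative and bound its energy. For fixed $m$, $\tilde S_m\to S_m$ uniformly as $\eta\to0$. This proves (U) for $H>H^*$. Step 3 shows that $H^*=H_{\rm en}(h)$.

*Step 2 (H2 and H3 from a density bound).* Suppose $r\ge e^{-Cn}$ is deterministic, $|z^0-z^1|\le r$, and both exits have density at most $1/(nNr^d)$. Then (H2) holds for large $n$.

For (H3), take $\ell=O(n)$ with $\ell\ge C_1n$ and $\sqrt d\,\lambda^{\ell/2}\le\min\{r,e^{-C_1n}\}$. Let $\omega$ be the word of length $\ell$ whose cylinder contains $z^b$, which is almost surely unique. Set $w^b=g_\omega(\tilde z^0)$. The two distance bounds hold.

For $0<j<\ell$, split $\omega=\omega'\omega''$ with $|\omega'|=j$, so that $h^jw^b=g_{\omega''}(\tilde z^0)$.

- If $h^jw^b\in D_{\tilde\gamma}$, then, given $\gamma$, (7) confines $\tilde z^0$ to a set of volume $Cr^d$.
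- If $h^jw^b\in D_\gamma$ and $j\le\ell/2$, then $|h^jz^b-z^b|\le3r$. So (7) confines $z^b$ to a set of volume $Cr^d$.
- If $h^jw^b\in D_\gamma$ and $j>\ell/2$, the cylinder of $\omega'$ lies within $3r$ of $g_{\omega''}(\tilde z^0)$. Given $\tilde\gamma$ and $\omega''$, such prefixes have $\sum V_{\omega'}\le Cr^d$. So, given $\tilde\gamma$, the point $z^b$ lies in a set of volume at most $Cr^d\sum_{\omega''}V_{\omega''}\le Cr^d$.

The total failure probability is $O(\ell/(nN))\to0$.

*Step 3 (most of the energy is stable).* Fix $\delta>0$, and choose $m$ with $S_m\le e^{m(H^*+\delta)}$. Cut each word of length $n$ into blocks of length $m$ and one shorter block. Let $\Pi_\omega\ge\Gamma_\omega$ be the product of $\Gamma$ over the blocks. Then
$$\sum_\omega V_\omega\Pi_\omega^d\le Ce^{n(H^*+\delta)} .$$
So the words with $\Gamma_\omega<e^{-2\delta n}\Pi_\omega$ contribute at most $Ce^{n(H^*-\delta)}$ to $S_n$.

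Fix a word whose cylinder lies in the interior of $\mathcal Y$. The words having it as a prefix contribute at least $ce^{nH^*}$ to $S_n$. There are $O(n)$ dyadic ranges for $\Pi_\omega$. Hence there are a number $\Pi$ and a set $\Omega$ of words with this prefix such that
$$\Pi/2\le\Pi_\omega\le\Pi,\qquad\Gamma_\omega\ge e^{-2\delta n}\Pi_\omega\quad(\omega\in\Omega),\qquad\sum_{\omega\in\Omega}V_\omega\Gamma_\omega^d\ge ce^{nH^*}/n. \tag{8}$$

The matrix $\Lambda_\omega(z)$ is a product of one factor per block. Each factor is a $C$-Lipschitz function of the image of $z$ under the later blocks, and these images contract geometrically. Changing one factor at a time shows that $\Lambda_\omega$ is $C\Pi_\omega$-Lipschitz.

Put $\zeta=e^{-3\delta n}$. For $\omega\in\Omega$, choose $z_\omega$ and a unit vector $e_\omega$ with $|\Lambda_\omega(z_\omega)e_\omega|=\Gamma_\omega$. Choose a cube $X_\omega\subset\mathcal Y$ of side $\zeta$ containing $z_\omega$. For large $n$,
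$$\|\Lambda_\omega(z)-\Lambda_\omega(z_\omega)\|\le\Gamma_\omega/2\qquad\text{on }X_\omega. \tag{9}$$
By (8) and (9), $\int\|Dh^n\|^d\ge c\,\zeta^de^{nH^*}/n$. Since $\delta$ is arbitrary, $H_{\rm en}(h)=H^*$.

*Step 4 (the exponent $1-2a/H^*$).* Restrict to those $n$ with $|k_n|\ge\beta:=ce^{-an}$. By (4), they have bounded gaps. Let $X'_\omega$ be the concentric cube of half the side of $X_\omega$. Draw $z^0$ uniformly from $W=\bigcup_{\omega\in\Omega}g_\omega(X'_\omega)$. With $\omega$ its word, set
$$z^1=z^0+(\zeta^3/\Pi)\,e_\omega,\qquad r=n\zeta^3/\Pi .$$
Condition (V1) holds by the choice of prefix.

Move at unit speed from $z^0$ to $z^1$. The image under $g_\omega^{-1}$ has velocity $\Lambda_\omega e_\omega$, of norm at most $\Pi$, so it never reaches $\partial X_\omega$. By (8), (9) and contraction,
$$|h^nz^0-h^nz^1|\ge\tfrac14\zeta^3e^{-2\delta n}\ge\zeta^4,\qquad|h^jz^0-h^jz^1|\le\zeta^3\quad(j\le n). \tag{10}$$

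Given $\omega$, each $h^nz^b$ has density at most $C\zeta^{-d}$. By (7), with probability $1-O(n\zeta^d)$,
$$|h^jz^0-h^nz^0|>\zeta^2\quad(j<n),\qquad|h^jz^b-h^nz^b|>\zeta^2\quad(n<j\le2n,\ b=0,1).$$
Moreover, $h^nz^0$ is at least $\zeta/4$ from $\partial\mathcal Y$. With (10), this gives (V2) for $i=n$ and $\sigma=\zeta^4$.

Both exits have density at most $1/\mathrm{vol}\,W$, since each translated piece stays in its own cylinder. By (8), $\mathrm{vol}\,W\ge c\,\zeta^d\Pi^{-d}e^{nH^*}/n$. So Step 2 applies with $N=e^{nH^*}$.

Apply Lemma 2 with the largest admissible $n$ such that $N\le T$. It gives the exponent $1-(2a+24\delta)/H^*$, and $\delta$ is arbitrary.

*Step 5 (the exponent $1-2/d$).* Fix a word $\omega$ of length $j_0$. Draw $z^0$ uniformly from $g_\omega([\frac14,\frac34]^d)$, and set $z^1=z^0+e^{-n}\mathbf e'$ and $r=ne^{-n}$. For large $n$, (V1) holds and both exits lie in the cylinder of $\omega$. So their distance at time $j_0$ lies between $e^{-n}$ and $L^{j_0}e^{-n}$.

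All iterates of both exits have bounded density. By (7), whp the first $2n$ iterates of each exit are mutually $e^{-n/2}$-separated. Thus (V2) holds with $i=j_0$, $\sigma=e^{-n}$ and $\beta=|k_{j_0}|$. Step 2 applies with $N=e^{dn}/n^{d+2}$, and Lemma 2 gives the exponent $1-2/d$. ∎

### 8.4 Proof of Corollary 1

The upper bound is Theorem 1 with $E=1$ and $H=d\log L$.

For the lower bound, fix $1<L_0<L$ and a continuous piecewise linear interval map $f$ with slopes $\pm L_0$. By (T4), its entropy is $\log L_0$. The $d$-fold product $h=f\times\dots\times f$ is $L_0$-Lipschitz.

Take the $d$-fold product of a measure $\mu$ from Step 5 of Section 8.2. It yields a measure as in Definition 5, with interior support and entropy arbitrarily close to $d\log L_0$. For small $\eta$, every map in $\mathcal N_\eta(h)$ is $L$-Lipschitz. Theorem 2, with $L_0\to L$, proves the case $\kappa=0$.

In general, divide time into $\lfloor\kappa/2\rfloor+1$ blocks of nearly equal length. In each, run the random target of Section 8.5 with fresh bits. Between blocks, use a constant map for one step to return to its fixed starting point. This takes at most $\kappa$ switches. The loss bound in Step 4 of Section 8.5 holds whatever the target does after the current leg, so the bounds for the blocks add. ∎

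### 8.5 Proof of Lemma 2

*Step 1 (making the exits matter to the robot).* Two different futures could give the same sum in (1). A random change of coordinates prevents this cancellation.

Put $\sigma'=\sigma/(4\sqrt d)$. For $v\in\sigma'\mathbb Z^d$, let $\chi_v(z)=(\sigma'-|z-v|_\infty)_+$, and keep only those supported in $\mathcal Y$. With independent uniform signs $\xi_v$, define
$$\psi(z)=z+\frac1n\sum_v\xi_v\chi_v(z)\,\mathbf e',\qquad F(z)=\mathbf e^\top\sum_{j\ge1}K_j\,\psi(h^jz).$$
Then $\mathrm{Lip}(\psi-\mathrm{id})\le2^d/n$. For large $n$, $\psi$ is therefore a homeomorphism of $\mathcal Y$ fixing the boundary.

Consider a valid gate, and let $v$ be the grid point nearest to the point $h^iz^0$ of (V2). Then $\chi_v(h^iz^0)\ge\sigma'/2$, and $\chi_v$ vanishes at the other points listed in (V2). So the coefficient of $\xi_v$ in $F(z^0)-F(z^1)$ has modulus at least
$$\frac{\sigma'}n\Big(\frac\beta2-\sum_{j>2n}|k_j|\Big)\ \ge\ \Delta:=\frac{\sigma'\beta}{4n}.$$
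Whatever the other signs are, one value of $\xi_v$ gives $|F(z^0)-F(z^1)|\ge\Delta$.

Call a valid gate *good* if this inequality holds. By (H1) and averaging, we can fix the signs so that $\gamma$ is good with probability at least $1/3$.

Since $\Delta\ge e^{-Cn}$, we can choose $C_2$, and then $C_1\ge C_2$, such that
$$\sum_{j>C_2n}\|K_j\|=o(\Delta),\qquad L^{C_2n}e^{-C_1n}=o(\Delta),\qquad e^{-C_1n}\le\sigma L^{-n}. \tag{11}$$
Take $\ell$ from (H3). We call the orbit segment $(h^jw^b)_{0<j<\ell}$ a *leg*.

*Step 2 (a long chain of gates).* Draw $M=\lfloor N/n^2\rfloor$ independent gates. For each ordered pair, draw two legs as in (H3), independently given the gates. Join two gates by an edge if:

- both are good;
- the four legs between them satisfy the conditions in (H3);
- these legs avoid the balls of all other valid gates; and
- neither ball meets the ball of any valid gate other than itself.

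A leg is independent of any third gate. By (H2), the third condition fails with probability $O(M\ell/N)=o(1)$. If two balls meet, the center of the smaller lies in the double of the larger. So the probability that both gates are valid and the fourth condition fails is $O(M/N)$.

Each edge is thus present with probability at least $1/9-o(1)$. Fix an outcome with at least $M^2/20$ edges. Repeatedly deleting vertices of degree below $M/20$ leaves a nonempty graph. That graph contains a simple path with $M'\ge M/20$ edges.

Number the gates of this path $1,\dots,M'+1$. Write $(z_i^0,z_i^1,r_i)$ for gate $i$, and $w_i^0,w_i^1$ for the starting points of its legs to gate $i+1$. All these objects are now fixed.

*Step 3 (hiding the bits).* For $b\in\{0,1\}^{M'}$, define arrival points $o_1=z_1^0$ and $o_{i+1}=h^\ell w_i^{b_i}$. By (5), (11) and (H3),
$$|o_i-z_i^0|\le r_i/n,\qquad|w_i^{b_i}-o_i|\le3r_i/n .$$
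Let $\vartheta(s)=\min\{1,(2-2s)_+\}$, and set
$$\varphi_b(z)=z+\sum_{i\le M'}\vartheta\big(|z-z_i^0|/r_i\big)\,(w_i^{b_i}-o_i),\qquad h_b=\psi\circ h\circ\varphi_b\circ\psi^{-1}.$$
The balls are disjoint, so $\mathrm{Lip}(\varphi_b-\mathrm{id})\le6/n$. Hence $h_b\in\mathcal N_\eta(h)$ for large $n$.

The map $\varphi_b$ sends $o_i$ to $w_i^{b_i}$ and fixes every leg of the path. Start the target at $y_1=\psi(o_1)$, and put $t_i=1+(i-1)\ell$. Under $h_b$,
$$y_{t_i+j}=\psi\big(h^jw_i^{b_i}\big)\qquad(1\le j\le\ell,\ \ 1\le i\le M').$$
The last leg ends at time $1+M'\ell\le N\le T$.

*Step 4 (the loss).* Draw $b$ uniformly. The observations up to time $t_i$ depend only on $b_1,\dots,b_{i-1}$. So $\mathbf e^\top(u_{t_i}+Kx_{t_i})$ is independent of $b_i$. By (11), whatever happens after the $i$-th leg,
$$\Big|\mathbf e^\top\sum_{j=1}^{T-t_i}K_jy_{t_i+j}-F\big(z_i^{b_i}\big)\Big|\le\Delta/4 .$$
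Every real number is at distance at least $\Delta/2$ from one of $F(z_i^0)$ and $F(z_i^1)$. With probability at least $1/2$, the term of (1) at time $t_i$ is therefore at least $\lambda_{\min}(\Sigma)\Delta^2/16$.

All terms of (1) are nonnegative. Hence the expected regret is at least $cM'\Delta^2\ge N\sigma^2\beta^2/n^5$ for large $n$. Some fixed $b$ achieves at least this average. ∎

### 8.6 Proof of Lemma 3

By (T2), every sufficiently fine cubic grid gives a partition with entropy rate $H_1>H_0$. Translate such a grid uniformly at random. The expected $\nu$-mass within distance $n^{-4}$ of its walls is $O(n^{-4})$. Multiplying by $n^2$ and summing over $n$ shows that, for some translate, this mass is $o(n^{-2})$. Fix that translate.

By invariance, whp the first $n$ points of the orbit of $z$ stay at least $n^{-4}$ from the walls. Together with (T2), this proves (i).

For (ii), put $n'=\lfloor\delta n/(4\log L)\rfloor$. Call a point $z'$ *regular* if its first $n'$ orbit points stay at least $n'^{-4}$ from the walls and
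$$\big|\log\nu(\mathcal P_l(z'))+lH_1\big|\le n'H_1/3\qquad\text{for all }l\le C_0n+n'.$$
By the previous paragraph and (T2), a $\nu$-random point is regular whp.

Fix $1\le t\le C_0n$. Regular points have at most $e^{tH_1+n'H_1/3}$ different itineraries of length $t$. Each has one $t$-periodic extension to length $t+n'$. If that extension is the itinerary of a regular point, its mass is at most $e^{-(t+n')H_1+n'H_1/3}$. So the regular points with such a periodic itinerary, for some $t\le C_0n$, have total mass at most $C_0n\,e^{-n'H_1/3}\to0$.

Now suppose $|h^iz-h^{i+t}z|\le e^{-\delta n}$ with $i+t\le C_0n$. Let $i'$ be the least multiple of $n'$ with $i'\ge i$, and put $z'=h^{i'}z$. For $l<n'$,
$$|h^lz'-h^{l+t}z'|\le L^{2n'}e^{-\delta n}\le e^{-\delta n/2}<n'^{-4}.$$
So either $z'$ is not regular, or its itinerary of length $t+n'$ is $t$-periodic. For each of the $O(1)$ possible values of $i'$, this event has probability $o(1)$, by invariance of $\nu$. This proves (ii). ∎
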